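# The strength of hole-bucket inequalities for the discrete lot-sizing and scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single-item discrete lot-sizing and scheduling problem is considered in its formulation with production and start-up variables only, with $T$ periods and nonnegative costs. The worst-case integrality gap of the hole-bucket inequalities is shown to be $\frac12\sqrt T+O(T^{1/4})$, and at most 3 if the start-up cost is a positive constant. More generally, all valid inequalities with integer coefficients of absolute value at most $\Delta\le T$ together have gap $\frac12\sqrt{T/\Delta}+O((T/\Delta)^{1/4})$. This estimate is attained by an explicit class that can be separated in $O(\Delta T^2)$ time. Without a bound on its coefficients, this class has worst-case gap exactly 2 over all horizons.

*Key words:* Discrete Lot-sizing and Scheduling, Valid Inequalities, Integrality Gap, Separation.

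*AMS Subject classification:* 90B, 90C.

## 1 Introduction

In short-term production planning a machine often either runs at full capacity for a whole period or stands idle, and a cost is paid whenever it is started. The discrete lot-sizing and scheduling problem (DLSP) models this situation. Its single-item version is easily solved by dynamic programming, and it has an exact linear formulation with additional variables [10]. Inequalities in the original variables are of interest because they serve as cutting planes in multi-item models.

Van Hoesel and Kolen [9] introduced the *hole-bucket inequalities* for DLSP, determined which of them define facets, and gave an $O(T^5)$ separation algorithm. They observed that, apart from constraints of the model, all strong inequalities then known had 0/1-coefficients. Further classes, including ones with larger coefficients, were studied by van Eijl [5]. Van Eijl and van Hoesel [6] gave a partial description of the convex hull that solves the problem under Wagner–Whitin costs. A model with additional set-up costs is treated by Magnanti and Vachani [14].

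A class of inequalities can also be judged by the worst-case quality of the bound it yields, as Goemans [8] did for the travelling salesman problem. The knapsack cover inequalities of Carr et al. [4] have integrality gap 2 for the minimum knapsack problem. Related inequalities give constant gaps for capacitated lot-sizing with set-up costs [3], [12], [13]. The limitations of small coefficients for knapsack polytopes are studied in [2] and [7]. In these models each fixed cost buys a given capacity. A start-up, in contrast, buys a batch of any length, and batches can merge. We know of no corresponding worst-case result for DLSP.

We ask how good a bound the hole-bucket inequalities guarantee, and what is lost by using only 0/1-coefficients. For nonnegative costs in the formulation of [9], the answers are as follows.

* The hole-bucket inequalities have gap $\frac12\sqrt T+O(T^{1/4})$. Adding all other valid inequalities with coefficients $0,\pm1$ does not improve even the constant $\frac12$. With integer coefficients up to $\Delta\le T$, the horizon $T$ is replaced by $T/\Delta$ (Theorem 6).
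* If the start-up costs are positive and vary by a factor of at most $\kappa$, the worst-case gap of the hole-bucket inequalities lies between $\kappa$ and $\kappa+2$ (Theorem 8).
* A weighted version of the hole-bucket inequalities with right-hand side one has worst-case gap exactly 2, and can be separated in $O(T^3)$ time (Theorems 5 and 9).

Section 2 gives the formulation and a decomposition of fractional solutions. Section 3 introduces the weighted inequalities, called look-back inequalities, together with a rounding algorithm. Section 4 determines the gaps for bounded coefficients. Separation is the subject of section 5, and section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Formulation and notation

The periods are $1,\dots,T$. Period $t$ has demand $d_t\in\{0,1\}$, production cost $c_t\ge0$ and start-up cost $f_t\ge 0$. An *interval* is a nonempty set $[s,u]=\{s,\dots,u\}$ of periods. For a vector $v$ we write $v(S)=\sum_{t\in S}v_t$ and $v[s,u]=v([s,u])$. Put $D_t=d[1,t]$ and $D_0=x_0=0$. The formulation of [9] is

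$$\min\ cx+fy \tag{1}$$

subject to

$$x[1,t]\ge D_t\qquad(1\le t\le T), \tag{2}$$

$$x_t\le x_{t-1}+y_t\qquad(1\le t\le T), \tag{3}$$

$$x_t,y_t\in\{0,1\}\qquad(1\le t\le T). \tag{4}$$

Its optimal value is denoted by OPT. In the *linear relaxation*, (4) is replaced by $0\le x_t,y_t\le1$.

The *batches* of a set $S$ of production periods are its maximal intervals. The cost of $S$ is

$$F(S)=c(S)+\sum_{t\in S,\ t-1\notin S}f_t .$$

The *shortage* of $S$ in period $t$ is $\delta_t(S)=D_t-|S\cap[1,t]|$. We put $\delta(S)=\max\{0,\delta_1(S),\dots,\delta_T(S)\}$ and call $S$ *feasible* if $\delta(S)=0$. Thus OPT is the least cost of a feasible set. If the demand occurs precisely in the last $r$ periods, then $S$ is feasible if and only if $|S|\ge r$.

### 2.2 Relaxations and their gaps

Choose disjoint intervals $[t_k,u_k]$, called *buckets*, and call the remaining periods *holes*. The corresponding hole-bucket inequality is

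$$\sum_k\,(x_{t_k}+y_{t_k+1}+\dots+y_{u_k})\ \ge\ \nu, \tag{5}$$

where $\nu$ is the least number of buckets that form a feasible set together with the holes. It is valid because production in a bucket makes the term of that bucket at least one.

Let $HB$ be the linear relaxation with all inequalities (5) added, facet-defining or not.

For an integer $\Delta\ge1$, let $C_\Delta$ be the set of points that satisfy every valid inequality $\alpha x+\beta y\ge\gamma$ in which $\alpha,\beta$ are integer vectors and $\beta_t\le\Delta$ for all $t$. These inequalities include the constraints of the linear relaxation, and all valid inequalities with integer coefficients of absolute value at most $\Delta$. In particular $C_1\subseteq HB$.

The *gap* of a relaxation on a family of instances is the least $\Gamma$ such that $\mathrm{OPT}\le\Gamma\,(cx+fy)$ for every instance in the family and every point $(x,y)$ of its relaxation. On $T$-period instances the linear relaxation has gap at least $T$. To see this, take one unit of demand in period $T$, $c=0$, all $f_t=1$, and the point with all $x_t=1/T$ and $y=(1/T,0,\dots,0)$.

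### 2.3 Decomposition of a fractional solution

A fractional solution can be split into weighted intervals by letting the production that started first also stop first. This is the north-west corner rule applied to starts and stops.

**Lemma 1** *Let $x,y\ge0$ satisfy (3). There are weights $w_I\ge0$ on the intervals such that:*

*(a) the intervals containing $t$ have total weight $x_t$;*

*(b) for $1\le s\le t$, the intervals that contain $t$ and begin in $[s,t]$ have total weight $\min\{x_t,\,y[s,t]\}$;*

*(c) $\sum_I w_IF(I)\le cx+fy$.*

**Proof.** Let $\sigma_t=y[1,t]$ and $\sigma_0=0$. The sequence $\sigma_t$ is nonnegative and nondecreasing, and by (3) so is $\sigma_t-x_t$. Hence, for $\theta\ge0$, the set
$$I(\theta)=\{t:\ \sigma_t-x_t\le\theta<\sigma_t\}$$
is empty or an interval. Let $w_I$ be the measure of $\{\theta: I(\theta)=I\}$. Then (a) holds.

If $t\in I(\theta)$, then $I(\theta)$ begins in $[s,t]$ exactly when $\theta\ge\sigma_{s-1}$. The weight in (b) is therefore $\sigma_t-\max\{\sigma_t-x_t,\sigma_{s-1}\}$, as stated. Taking $s=t$ shows that the intervals beginning in $t$ have weight at most $y_t$. Together with (a), this gives (c). $\square$

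## 3 The look-back inequalities

### 3.1 Definition and validity

Choose a set $H$ of holes, a period $l$, and an integer $\rho$ with $1\le\rho\le\delta_l(H)$. The maximal intervals of $[1,l]\setminus H$ are called *stretches*. Partition $[1,l]\setminus H$ into $X$ and $Y$ so that the first $\rho$ periods of each stretch belong to $X$. A shorter stretch belongs to $X$ entirely. The *look-back inequality of order $\rho$* is

$$\sum_{t\in X}x_t+\sum_{t\in Y}(y_{t-\rho+1}+\dots+y_t)\ \ge\ \rho. \tag{6}$$

The holes come from [9], and the truncation at $\rho$ comes from the knapsack cover inequalities [4]. The choice, period by period, between a production variable and fixed-charge variables goes back to [1] and [11]. Members of this class may well occur among the inequalities of [5] and [6]; our concern is the guarantee that the class provides.

**Lemma 2** *Inequality (6) is valid.*

**Proof.** A feasible solution has at least $\rho$ production periods in $[1,l]\setminus H$. Let $t$ be one of the first $\rho$ of them. It suffices to show that the term of $t$ is at least one. This is clear if $t\in X$. If $t\in Y$, then the $\rho+1$ periods $t-\rho,\dots,t$ lie in one stretch. By the choice of $t$ they are not all production periods, so a start-up occurs in $[t-\rho+1,t]$. $\square$

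**EXAMPLE.** Let $T=l=8$, with demand in periods 6, 7 and 8. Take $H=\{4\}$, $\rho=2$ and $Y=\{3,7,8\}$. Then (6) reads
$$x_1+x_2+y_2+y_3+x_5+x_6+y_6+2y_7+y_8\ge2 .$$

Let $L_\Delta$ be the linear relaxation with all look-back inequalities of order at most $\Delta$ added. Their coefficients lie in $\{0,\dots,\Delta\}$. For $\rho=1$, the left-hand side of (6) is that of a hole-bucket inequality whose holes are $H$ and the periods after $l$, and this inequality has $\nu\ge1$. Hence

$$C_\Delta\subseteq L_\Delta,\qquad C_1\subseteq HB\subseteq L_1 . \tag{7}$$

With $(H,l,\rho)$ we associate the set function

$$g(S)=\sum_{G\text{ a stretch}}\min\{\rho,\,|S\cap G|\}.$$

It is submodular, since each term is a concave function of $|S\cap G|$. It vanishes on subsets of $H$, and

$$g(S)-g(S')\le|S\setminus(S'\cup H)|\qquad\text{for }S'\subseteq S. \tag{8}$$

**Lemma 3** *Let $(x,y)$ and $w$ be as in Lemma 1. For given $(H,l,\rho)$, the least value of the left-hand side of (6) over all admissible $X,Y$ is $\sum_I w_I\,g(I)$.*

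**Proof.** For an interval $I$ and a stretch $G$, the number $\min\{\rho,|I\cap G|\}$ counts the periods $t\in I\cap G$ with $t-\rho\notin I\cap G$. If $t$ is among the first $\rho$ periods of $G$, it is counted with total weight $x_t$, by Lemma 1(a). Otherwise it is counted with total weight $\min\{x_t,\,y[t-\rho+1,t]\}$, by Lemma 1(b). In both cases this is the smallest term allowed for $t$ in (6). $\square$

### 3.2 Completion algorithm

The next theorem bounds the cost of turning a set with a given shortage into a feasible set.

**Theorem 4** *Let $(x,y)\in L_\Delta$ and $z=cx+fy$. For every set $H_0$ of periods,*
$$\mathrm{OPT}\le F(H_0)+\max\{2,\ 1+\delta(H_0)/\Delta\}\,z .$$

We use a primal-dual algorithm in the manner of Carnes and Shmoys [3]. Two difficulties are specific to start-ups. An interval may meet many stretches, and is then charged many times. This is avoided by choosing minimal intervals. The chosen intervals may also overlap. This is handled by subtracting the charges of the overlaps.

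**Proof.** Set $c_t=f_t=0$ for $t\in H_0$. This does not increase $z$. The original cost of $S\cup H_0$ is at most the original cost of $H_0$ plus the new cost of $S$. So it suffices to find, for the new costs, a feasible $S$ with $F(S)\le Mz$, where $M=\max\{2,1+\delta(H_0)/\Delta\}$.

The algorithm maintains a list of intervals and a submodular function $\varphi$ with $\varphi(I)\le F(I)$ for all intervals $I$. An interval is *tight* if equality holds. Initially $\varphi=0$, and the list consists of the single periods of $H_0$. Iteration $i=1,2,\dots$ proceeds as follows.

(a) Let $H_i$ be the union of the listed intervals. If $H_i$ is feasible, stop.

(b) Choose $l$ with $\delta_l(H_i)=\delta(H_i)$. Put $\rho_i=\min\{\Delta,\delta(H_i)\}$, and let $g_i$ be the function associated with $(H_i,l,\rho_i)$.

(c) Add $\varepsilon_ig_i$ to $\varphi$, with $\varepsilon_i\ge0$ as large as possible subject to $\varphi\le F$ on all intervals.

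(d) Among the tight intervals not contained in $H_i$, choose one that is minimal under inclusion, and append it to the list.

Since $D_l\le l$, there is at least one stretch in (b). Hence $\varepsilon_i$ is finite, and after (c) some interval with $g_i(I)>0$ is tight. Thus (d) is possible, $H_i$ grows, and the algorithm stops. Listed intervals stay tight, because $g_i$ vanishes on subsets of $H_i$.

Afterwards, examine the list in reverse order, and delete an interval whenever the union of the others still present is feasible. Let $S$ be the union of the surviving intervals. From now on $\varphi=\sum_i\varepsilon_ig_i$ is the final function, unless stated otherwise. By Lemmas 3 and 1(c),

$$\sum_i\varepsilon_i\rho_i\le\sum_Iw_I\,\varphi(I)\le\sum_Iw_IF(I)\le z. \tag{9}$$

*Step 1: if $I$ is listed in iteration $i'\ge i$, then $g_i(I)\le\rho_i$.*

It suffices to show that $I=[s,u]$ meets at most one stretch of iteration $i$. Otherwise a period of $H_i$ lies between two periods of $I\setminus H_i$. That period belongs to a listed interval $J=[a,b]\subseteq H_i$, so $s<a\le b<u$. For the function $\varphi$ at the moment when $I$ is chosen, tightness and submodularity give

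$$F([s,b])+F([a,u])=F(I)+F(J)=\varphi(I)+\varphi(J)\le\varphi([s,b])+\varphi([a,u]).$$

Hence both $[s,b]$ and $[a,u]$ are tight. They are proper subintervals of $I$, and at least one of them is not contained in $H_{i'}$. This contradicts (d).

*Step 2: the cost of $S$.*

No surviving interval contains another. Number them $J_1,\dots,J_m$ so that both their first and their last periods increase. Put $O_j=J_j\cap J_{j+1}$ for $j<m$, and $O_m=\emptyset$. If $O_j\neq\emptyset$, then $J_{j+1}$ needs no start-up in $S$, and $F(J_{j+1})-F(O_j)=c(J_{j+1}\setminus J_j)$. This gives the first inequality in

$$F(S)\le\sum_j\bigl(F(J_j)-F(O_j)\bigr)\le\sum_i\varepsilon_i\sum_j\bigl(g_i(J_j)-g_i(O_j)\bigr). \tag{10}$$

The second follows from $F(J_j)=\varphi(J_j)$ and $F(O_j)\ge\varphi(O_j)$.

*Step 3: the inner sum in (10) is at most $\rho_i+\delta(H_i)$.*

Since $S$ is feasible and $H_i$ is not, there is a largest $k$ with $J_k\not\subseteq H_i$. The terms with $j>k$ vanish. The interval $J_k$ was listed in iteration $i$ or later, so its term is at most $\rho_i$ by Step 1.

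The sets $J_j\setminus J_{j+1}$ with $j<k$ are disjoint and precede $J_k$. Let $U$ be their union with the periods of $H_i$ removed. By (8), the terms with $j<k$ sum to at most $|U|$.

When $J_k$ was examined for deletion, the union $S'$ of the other intervals present contained $H_i\cup U$. It was infeasible, whereas $S'\cup J_k$ was feasible. Hence $\delta_t(S')>0$ for some $t$ not earlier than the first period of $J_k$. For this $t$ we have $0<\delta_t(S')\le\delta_t(H_i)-|U|$. Thus $|U|<\delta(H_i)$, which proves Step 3.

Finally, $\delta(H_i)\le\delta(H_0)$ implies $\rho_i+\delta(H_i)\le M\rho_i$. Now (9) and (10) give $F(S)\le Mz$. $\square$

### 3.3 The gap of the full class

**Theorem 5** *On the instances with nonnegative costs and arbitrary horizon, the relaxation $L_T$, which includes all look-back inequalities, has gap exactly 2.*

**Proof.** The upper bound is Theorem 4 with $H_0=\emptyset$ and $\Delta=T$.

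For the lower bound let $r\ge2$, $n\ge r+2$ and $T=nr$, with demand in the last $r$ periods. Let all $f_t=1$. Let $c_t=1$ if $r$ divides $t$, and $c_t=0$ otherwise. A feasible set has at least two batches, or a batch that contains a multiple of $r$. So $\mathrm{OPT}\ge2$.

The periods not divisible by $r$ form $n$ intervals of length $r-1$. Let $(x,y)$ be the sum of their production and start-up vectors, multiplied by $\eta=r/((r-1)(n-r))\le1$. Lemma 1 assigns weight $\eta$ to each of these intervals.

If $1\le\rho\le\delta_l(H)$, then $\rho\le r$ and $|H\cap[1,l]|+(T-l)<r$. Hence at least $n-r$ of the intervals lie inside stretches, and
$$\sum_Iw_I\,g(I)\ge(n-r)\,\eta\,\min\{\rho,r-1\}\ge\rho .$$
By Lemma 3 all inequalities (6) hold. They include the nontrivial constraints (2), by taking $H=Y=\emptyset$. Thus $(x,y)\in L_T$. Its cost $n\eta$ tends to 1 when first $n$ and then $r$ tend to infinity. $\square$

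## 4 The gap of inequalities with bounded coefficients

**Theorem 6** *Let $1\le\Delta\le T$ and $N=T/\Delta$. On the $T$-period instances with nonnegative costs, the gap $\Gamma$ of any relaxation that contains $C_\Delta$ and is contained in $L_\Delta$ satisfies*
$$\tfrac12\sqrt N-N^{1/4}-\tfrac32\ \le\ \Gamma\ \le\ \tfrac12\sqrt N+\sqrt2\,N^{1/4}+3 .$$

By (7), the theorem applies to $HB$ with $\Delta=1$. It also applies to the relaxation given by all valid inequalities with integer coefficients of absolute value at most $\Delta$. The two bounds are proved in sections 4.1 and 4.2.

### 4.1 Lower bound

We combine a small fraction of one long batch with about $\Delta$ units of production spread over many isolated periods. If the long batch is cut into shorter ones, an inequality can charge at most $\Delta$ for each new start-up. The isolated periods make up for this charge.

**Lemma 7** *Let $k,r,n$ be positive integers with $n\ge r+\Delta$ and $T\ge2n+r+kr$, and let the demand occur in the last $r$ periods. Let $A=\{1,3,\dots,2n-1\}$, and let $B=[s,T]$ consist of the last $kr$ periods. Put $\pi=\Delta/(n-r)$. Then $C_\Delta$ contains the point with*
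$$x_t=y_t=\pi\quad(t\in A),\qquad x_t=1/k\quad(t\in B),\qquad y_s=1/k,$$
*and all other variables zero.*

**Proof.** Let $\alpha x+\beta y\ge\gamma$ be valid, with $\alpha,\beta$ integer and all $\beta_t\le\Delta$. Define
$$A^-=\{t\in A:\alpha_t+\beta_t\le0\},\qquad h=\alpha(A^-)+\beta(A^-),\qquad b=\beta_s+\alpha(B).$$
We have $h\le0$, $\pi\le1$, and $\alpha_t+\beta_t\ge1$ on $A\setminus A^-$. So the given point satisfies

$$\alpha x+\beta y\ \ge\ h+\pi\,|A\setminus A^-|+b/k. \tag{11}$$

*Case 1: $|A^-|\ge r$.* Both $A^-$ and $A^-\cup B$ are feasible. Hence $\gamma\le h+\min\{0,b\}\le h+b/k$.

*Case 2: $|A^-|<r$.* Split $B$ into $k$ intervals $B_1,\dots,B_k$ of length $r$, with first periods $s_1=s,s_2,\dots,s_k$. Each set $A^-\cup B_i$ is feasible, so $\gamma\le h+\beta_{s_i}+\alpha(B_i)$. Averaging over $i$ gives $\gamma\le h+b/k+\Delta$. Moreover, $\pi|A\setminus A^-|\ge\pi(n-r)=\Delta$.

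In both cases the right-hand side of (11) is at least $\gamma$. $\square$

**Proof of the lower bound in Theorem 6.** The bound is negative for $N<16$, so let $N\ge16$. Take
$$j=\lfloor N^{1/4}\rfloor\ge2,\qquad k=\lfloor\sqrt N\rfloor-j-1\ge1,\qquad r=k\Delta,\qquad n=jr .$$
Then $n\ge r+\Delta$, and
$$2n+r+kr=\Delta k(k+2j+1)\le\Delta(k+j+1)^2\le T,$$
so Lemma 7 applies. Let $c_t=1$ before $B$ and $c_t=0$ on $B$. Let $f_t=0$ for $t\le2n$ and $f_t=r$ for $t>2n$.

We claim that $\mathrm{OPT}\ge r$. A start-up after period $2n$ costs $r$. A batch that starts in $[1,2n]$ and reaches $B$ contains at least $r$ periods of production cost one. If neither occurs, then all production periods precede $B$, and there are at least $r$ of them.

The point of Lemma 7 costs $n\pi+r/k=\Delta j/(j-1)+\Delta\le2\Delta j/(j-1)$. Hence $\Gamma\ge\frac12(k-k/j)$. Since $\lfloor\sqrt N\rfloor\le j^2+2j$, we have $k/j\le j+1$. Therefore
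$$\Gamma\ge\tfrac12\bigl(\lfloor\sqrt N\rfloor-2j-2\bigr)\ge\tfrac12\sqrt N-N^{1/4}-\tfrac32 . \qquad\square$$

### 4.2 Upper bound

By Theorem 4 it suffices to find a cheap set with a small shortage. We put a price on shortage and round at a random threshold. The look-back inequalities show that a certain part of the fractional solution is expensive relative to this price. Removing that part before rounding is what yields the constant $\frac12$.

**Proof of the upper bound in Theorem 6.** Let $(x,y)\in L_\Delta$, let $z=cx+fy$, and let $w$ be as in Lemma 1. Put $K=\frac12\sqrt N$, $q=\sqrt K$, and
$$V=\min\{F(S):\ \delta(S)\le(q+1)\Delta\}.$$
Theorem 4 gives $\mathrm{OPT}\le V+(q+2)z$. We will show that

$$V\le(K+K/q+1)\,z. \tag{12}$$

Together these give $\mathrm{OPT}\le(K+2\sqrt K+3)z$, which is the stated bound. We may assume $V>0$.

*Step 1: the price of shortage.*

Every set $S$ with $F(S)<V$ has $\delta(S)>(q+1)\Delta$, and the empty set is such a set. Let $H$ maximize $(V-F(S))/\delta(S)$ among these sets, and let $p>0$ be the maximum. Then $\delta(H)>(q+1)\Delta$, and

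$$F(S)+p\,\delta(S)\ \ge\ V=F(H)+p\,\delta(H)\qquad\text{for all }S. \tag{13}$$

The shortage grows by at most one per period. So there is a first period $l$ with $\delta_l(H)=\Delta$, and $\delta_t(H)\le\Delta$ for all $t\le l$.

*Step 2: the cost of a piece.*

A *piece* of an interval $I$ is a maximal interval of $I\setminus H$ that begins in $[1,l]$. Let $P=[s,u]$ be a piece of $I$, and consider the shortage of $H\cup P$ in period $t$.

* For $t\le l$ it is at most $\Delta$.
* For $l<t\le u$ it is also at most $\Delta$, because $[l+1,t]\subseteq P$ and demands are at most one.
* For $t\ge u$ it is at most $\delta(H)-|P|$.

Thus $\delta(H)-\delta(H\cup P)\ge\min\{|P|,q\Delta\}$. By (13), $F(H\cup P)-F(H)\ge p\min\{|P|,q\Delta\}$.

For every $S$ disjoint from $P$,
$$F(S\cup P)-F(S)=c(P)+f_s\,\mathbf 1[s-1\notin S]-f_{u+1}\,\mathbf 1[u+1\in S],$$
where the last term is absent if $u=T$. If $s-1$ or $u+1$ belongs to $I$, then it belongs to $H$, by the maximality of $P$. So for $S\subseteq I\setminus P$ the expression is at least its value for $S=H$. We obtain

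$$F(S\cup P)-F(S)\ \ge\ p\min\{|P|,q\Delta\}\qquad\text{for all }S\subseteq I\setminus P. \tag{14}$$

*Step 3: removing the short pieces.*

Call a piece *short* if $|P|\le q\Delta$, and *long* otherwise. Let $I'$ be the set obtained from $I$ by removing its short pieces. Define
$$\lambda=\sum_Iw_I\,|I\setminus I'|,\qquad \mu=\sum_Iw_I\cdot(\text{number of long pieces of }I),\qquad z'=\sum_Iw_IF(I').$$

Remove the pieces of each $I$ one at a time, the short ones first, and apply (14) at each removal. With Lemma 1(c) and $F\ge0$, this gives

$$z\ge z'+p\lambda,\qquad z'\ge pq\Delta\mu. \tag{15}$$

Let $g$ be the function associated with $(H,l,\Delta)$. Then $g(I)$ is at most the sum of $\min\{\Delta,|P|\}$ over the pieces $P$ of $I$. Lemma 3 therefore gives $\Delta\le\lambda+\Delta\mu$. Combining this with (15), we find

$$p\lambda\le z,\qquad p(\Delta-\lambda)\le p\Delta\mu\le z/q. \tag{16}$$

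*Step 4: rounding the remainder.*

Let $(x',y')$ be the sum, with weights $w_I$, of the production and start-up vectors of the sets $I'$. It satisfies (3) and has cost $z'$. Moreover, $0\le x'\le x\le1$ and $x'[1,t]\ge D_t-\lambda$ for all $t$.

Draw $\theta$ uniformly from $(0,1/K)$, and let $S=\{t:x'_t>\theta\}$. Period $t$ belongs to $S$ with probability at most $Kx'_t$. It begins a batch of $S$ with probability at most $K\max\{0,x'_t-x'_{t-1}\}\le Ky'_t$. Hence $\mathrm E\,F(S)\le Kz'$.

Since $x'\le1$, we have $\delta(S)\le\lambda+\sum_{t\notin S}x'_t$. Therefore
$$\mathrm E\,\delta(S)\le\lambda+\sum_tx'_t\max\{0,1-Kx'_t\}\le\lambda+\frac{T}{4K}=\lambda+K\Delta .$$

Taking expectations in (13), and then using (15) and (16), we get
$$V\le Kz'+p\lambda+pK\Delta\le Kz+Kp(\Delta-\lambda)+p\lambda\le(K+K/q+1)z .$$
This is (12). $\square$

### 4.3 Start-up costs with a bounded ratio

The start-up costs in section 4.1 vary strongly over time. For the hole-bucket inequalities, a large gap is possible only in that situation. The proof uses inequalities (5) without holes and with arbitrary right-hand sides.

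**Theorem 8** *Let $\kappa\ge1$. Consider the instances, of arbitrary horizon, with $c\ge0$ and $0<\max_tf_t\le\kappa\min_tf_t$. On these instances the gap of $HB$ is at least $\kappa$ and at most $\kappa+2$. In particular, it is at most 3 for a constant positive start-up cost.*

**Proof.** For the lower bound, use Lemma 7 with $\Delta=1$ and $r=\lceil\kappa\rceil$. Let $f_t=1$ on $A$ and $f_t=\kappa$ elsewhere. Let $c_t=0$ on $A\cup B$ and $c_t=\kappa$ elsewhere. A batch other than a single period of $A$ costs at least $\kappa$, and a feasible subset of $A$ costs at least $r$. So $\mathrm{OPT}\ge\kappa$. The point of Lemma 7 lies in $HB$. Its cost is $n/(n-r)+\kappa/k$, which tends to 1 as $n,k\to\infty$.

For the upper bound, scale the costs so that $1\le f_t\le\kappa$, and let $(x,y)\in HB$. Put $\bar c_t=\min\{c_t,2\}$ and $e_t=c_t-\bar c_t$.

*Choice of the buckets.* Represent the periods by consecutive half-open segments of lengths $\bar c_1,\dots,\bar c_T$ on the real line. Mark the points of $\xi+\mathbb Z$, where $\xi$ is uniform in $[0,1)$. Period $t$ receives $m_t\in\{0,1,2\}$ marks, and $\mathrm E\,m_t=\bar c_t$. Fix $\xi$ so that $\sum_tm_tx_t\le\bar cx$.

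Partition the horizon into buckets by beginning a new bucket at $t$ whenever $t=1$, or $m_t\ge1$, or $m_{t-1}=2$. A bucket with more than one period carries at most one mark. Its total length is then less than 2, and equals its production cost. So a bucket with production cost above 2, which we call *expensive*, is a single period.

Consider a term $x_t$ in (5), so that a bucket begins at $t$. If $m_t\ge1$, charge the term to a mark of period $t$. Otherwise $t=1$ or $m_{t-1}=2$. In that case use $x_t\le x_{t-1}+y_t$ and, if $t>1$, charge $x_{t-1}$ to the second mark of period $t-1$. It follows from (5) that
$$\nu\le y[1,T]+\sum_tm_tx_t\le fy+\bar cx .$$

*Construction of a solution.* Take $\nu$ buckets whose union is feasible, and suppose that $\nu'$ of them are expensive. The union $S$ of the others has $F(S)\le(\nu-\nu')(\kappa+2)$ and $\delta(S)\le\nu'$.

The constraints (2) have an interval matrix, so together with $0\le x\le1$ they define an integral polytope. Hence there is a feasible set $S^*$ with $e(S^*)\le ex$. Add to $S$ the earliest $\nu'$ periods of $S^*\setminus S$, or all of them if there are fewer.

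The resulting set is feasible. Indeed, for each $t$ it either gains $\nu'$ periods in $[1,t]$ or contains $S^*\cap[1,t]$. An added period $t$ raises the cost by at most $\kappa+2+e_t$. Therefore
$$\mathrm{OPT}\le(\kappa+2)\nu+ex\le(\kappa+2)(cx+fy). \qquad\square$$

The buckets in this proof depend only on $c$ and $\xi$, and only $O(T)$ different partitions occur. The corresponding inequalities can be added in advance, so the bound $\kappa+2$ requires no separation.

## 5 Separation for the look-back inequalities

As in [9], separation is reduced to a shortest path problem in an acyclic network.

**Theorem 9** *Given a point of the linear relaxation, one can find a violated look-back inequality of order at most $\Delta$, or conclude that none exists, in $O(\Delta T^2)$ arithmetic operations.*

**Proof.** Fix the order $\rho$. The nodes are the triples $(t,h,i)$ with $0\le h\le t\le T$ and $i\in\{0,1\}$. Here $h$ is the number of holes in $[1,t]$, and $i=1$ certifies that the last $\rho$ periods up to $t$ contain no hole. The following arcs leave $(t,h,i)$, provided that their end node exists.

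| Meaning | End node | Length |
|---|---|---|
| $t+1$ is a hole | $(t+1,h+1,0)$ | $0$ |
| $t+1\in X$ | $(t+1,h,0)$ | $x_{t+1}$ |
| $[t+1,t+\rho]\subseteq X$ | $(t+\rho,h,1)$ | $x[t+1,t+\rho]$ |
| $t+1$ takes its smaller term (only if $i=1$) | $(t+1,h,1)$ | $\min\{x_{t+1},\,y[t+2-\rho,t+1]\}$ |

A path from $(0,0,0)$ to $(l,h,i)$ partitions $[1,l]$ into $H,X,Y$, with $|H|=h$ and with the first $\rho$ periods of each stretch in $X$. Its length is the left-hand side of (6). Conversely, for each $H\subseteq[1,l]$, a best choice of $X$ and $Y$ is represented by such a path.

Thus an inequality of order $\rho$ is violated if and only if some node $(l,h,i)$ with $h\le D_l-\rho$ has distance less than $\rho$ from $(0,0,0)$. The network is acyclic and has $O(T^2)$ arcs. Each length is obtained in constant time from partial sums. Repeating the computation for $\rho=1,\dots,\Delta$ proves the theorem. $\square$

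## 6 Concluding remarks

For the objective (1) with nonnegative costs, the hole-bucket inequalities are asymptotically as strong in the worst case as any class with coefficients $0,\pm1$. This strength is already reached by $L_1$, which can be separated in $O(T^2)$ time. A gap bounded independently of $T$ requires integer start-up coefficients of order $T$, however large the production coefficients are allowed to be. The look-back inequalities reach gap 2 with start-up coefficients at most $T$ and production coefficients 0 and 1.

The objective (1) is obtained by eliminating the inventory variables, which moves the holding costs into $c$ and drops a constant. Our upper bounds concern (1), and they do not bound the ratio after this constant is restored. The lower bound of Theorem 6 holds in both forms. The production costs in section 4.1 amount to a holding cost in the single period before $B$, and no demand has occurred by then, so the constant is zero.

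Two questions remain open. The first is the exact gap of the hole-bucket inequalities for a constant start-up cost, for which Theorem 8 gives the upper bound 3. The second is whether the hole-bucket and look-back inequalities together have a gap below 2.

## References

[1] I. Barany, T.J. Van Roy and L.A. Wolsey (1984). Uncapacitated lot-sizing: the convex hull of solutions. *Mathematical Programming Study* 22.

[2] D. Bienstock and B. McClosky (2012). Tightening simple mixed-integer sets with guaranteed bounds. *Mathematical Programming* 133.

[3] T. Carnes and D.B. Shmoys (2015). Primal-dual schema for capacitated covering problems. *Mathematical Programming* 153.

[4] R.D. Carr, L.K. Fleischer, V.J. Leung and C.A. Phillips (2000). Strengthening integrality gaps for capacitated network design and covering problems. *Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms*.

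[5] C.A. van Eijl (1996). *A polyhedral approach to the discrete lot-sizing and scheduling problem*. Ph.D. thesis, Eindhoven University of Technology.

[6] C.A. van Eijl and C.P.M. van Hoesel (1997). On the discrete lot-sizing and scheduling problem with Wagner–Whitin costs. *Operations Research Letters* 20.

[7] Y. Faenza and L. Sanità (2015). On the existence of compact ε-approximated formulations for knapsack in the original space. arXiv:1503.04717.

[8] M.X. Goemans (1995). Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming* 69.

[9] S. van Hoesel and A. Kolen (1993). *A class of strong valid inequalities for the discrete lot-sizing and scheduling problem*. Memorandum COSOR 93-08, Eindhoven University of Technology.

[10] S. van Hoesel and A. Kolen (1994). A linear description of the discrete lot-sizing and scheduling problem. *European Journal of Operational Research* 75.

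[11] C.P.M. van Hoesel, A.P.M. Wagelmans and L.A. Wolsey (1994). Polyhedral characterization of the economic lot-sizing problem with start-up costs. *SIAM Journal on Discrete Mathematics* 7.

[12] R. Levi, A. Lodi and M. Sviridenko (2008). Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Mathematics of Operations Research* 33.

[13] S. Li (2016). Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. arXiv:1610.02056.

[14] T.L. Magnanti and R. Vachani (1990). A strong cutting plane algorithm for production scheduling with changeover costs. *Operations Research* 38.
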